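# Byzantine-Resilient Distributed Hypothesis Testing With Logarithmic Memory on Time-Varying Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mobile agents must identify which of $m$ hypotheses generates their observations, while some of the $N$ agents send arbitrary messages. Wu, Carr, Bharadwaj, Xu and Topcu proved almost-sure learning when each agent stores and transmits vectors of $m$ real numbers and, where its own sensor is insufficient, repeatedly meets $2f+1$ informed agents. We prove almost-sure learning under a weaker, multi-hop condition with exponentially less memory. Outside an event of arbitrarily small probability, an agent never uses more than $2\lceil\log_2 m\rceil+2$ bits if at most $f$ of its neighbors are bad at any time. With at most $f$ bad agents in total, it uses $O(\log m+f\log(N/f))$ bits. In that model our condition is necessary for learning, and the memory is optimal for deterministic rules up to a constant factor. We also give rules whose memory is always bounded, including one that needs no clock. For periodic trajectories, $\lceil\log_2 m\rceil+3$ bits and one-bit messages suffice for almost-sure learning.

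## I. Introduction

Consider a team of surveillance vehicles that must find out which of its members are compromised. Each vehicle sees only part of the environment and communicates only when another vehicle passes nearby. The compromised (bad) vehicles may lie to the others (the good ones). Every subset of the team is a hypothesis, so a belief vector has $2^N$ entries.

Wu et al. [1] study this problem for a general set of $m$ hypotheses. Their synchronous and asynchronous algorithms converge almost surely even when contacts are arbitrarily rare. The guarantee has two costs. An agent that cannot separate two hypotheses must hear *directly* from $2f+1$ agents that can. Each agent must also store at least $2m$ real numbers and transmit $m$ of them.

This paper removes the first requirement and determines, up to a constant factor, the memory that is needed. The agents work through a common list of candidates and keep only two pointers into it. The main difficulty is recovery from statistical errors. An agent that has wrongly discarded the truth needs further help from agents that never hear from it, and no timeout is available. We show that the second pointer is enough for this.

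All logarithms are binary. Put $M=m$ when $f$ bounds the number of bad neighbors at each instant, and $M=m\sum_{k\le f}\binom Nk$ when $f$ bounds the total number of bad agents. The parameter $\delta\in(0,1)$ is arbitrary.

| Result | Probability of learning | Bits of memory per agent |
|---|---|---|
| Theorem 1 | $1$ | $2\lceil\log M\rceil+2$ for all time, with probability at least $1-\delta$ |
| Theorem 2, with a clock | $\ge1-\delta$ | $\lceil\log M\rceil+1$ |
| Theorem 2, without a clock | $\ge 1-\delta$ | $\log M+O(\log\log(Nm/\delta))$, for fixed sensor parameters |
| Theorem 3, e.g., periodic paths | $1$ | $\lceil\log m\rceil+3$ |

**Related work.** Su and Vaidya [3] and Mitra, Richards and Sundaram [2] give Byzantine-resilient learning rules for static graphs. Without adversaries, messages have been shortened by quantization, compression and partial sharing [4]–[7]. In all of these works each agent stores a vector indexed by the hypotheses.

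Testing with finite memory goes back to Cover [8], Hellman and Cover [9] and Koplowitz [10]; see the survey [11]. Later work treats a line of honest agents [12] and a single tester with adversarial data [13]. Our local test adapts Cover's idea of waiting for long runs of one symbol.

Our network condition combines two ideas from reliable communication. One is the cut condition of Dolev [14], extended to dynamic networks by Maurer, Tixeuil and Défago [15]. The protocol of [15] stores the vertex sets of the paths its messages have taken, and there can be exponentially many. The other is certified propagation [16], [17]. Trying hypotheses in a fixed order is Gold's identification by enumeration [18], and cycling through candidate fault sets appears in [19]. Our use of terminal components in the lower bound resembles arguments for infinite games [20].

Relative to this literature, the paper makes three contributions. First, it gives an almost surely convergent algorithm with logarithmic memory, under a condition implied by those of [1] and [2]. Second, it shows that on a fixed graph sequence with independent noisy sensors, $O(\log m+N)$ bits suffice whenever any algorithm can learn. Third, it proves a memory lower bound of matching order, which holds even under the assumptions of [1].

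## II. Preliminaries and Model

The agents form the set $\mathcal N=\{0,\dots,N-1\}$. At step $t=1,2,\dots$, agent $i$ receives messages from a set $\mathcal N_{i,t}\subseteq\mathcal N\setminus\{i\}$ of neighbors and knows who sent each one. A sender does not know who hears it. We allow any sequence of directed graphs, including those induced by communication ranges in [1].

### A. Hypotheses, Observations, and Source Agents

The hypothesis set is $\Theta=\{\theta_1,\dots,\theta_m\}$ with $m\ge2$, and $\theta^*$ is the true hypothesis. A good agent $i$ follows a given path $(q_{i,t})$ in a finite set $Q$. At step $t$ it observes a symbol of a finite set $S_i$, drawn from $l_i(\cdot\mid\theta^*,q_{i,t})$. The observations of each step are independent of the past. They may be correlated across agents, and likelihoods may vanish.

Let $Q_i^\infty$ be the set of locations that agent $i$ visits infinitely often.

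**Definition 1 (Source agents [1]).** The set $S(\theta,\theta')$ consists of the agents $i$ with $l_i(\cdot\mid\theta,q)\ne l_i(\cdot\mid\theta',q)$ for some $q\in Q_i^\infty$.

### B. Bad Agents

Let $B$ be the set of bad agents and $G=\mathcal N\setminus B$. Bad agents know $\theta^*$, the algorithm and the entire past. They may collude and send different messages to different agents.

A *fault model* is a family $\mathcal F$ of subsets of $\mathcal N$ together with an integer $r\ge0$. We assume that some $F^*\in\mathcal F$ satisfies

$$F^*\subseteq B,\qquad |\mathcal N_{i,t}\cap(B\setminus F^*)|\le r\quad\text{for all } i\in G\text{ and all }t. \tag{1}$$

We write $M=m|\mathcal F|$. There are two main cases.

- *Local bound:* a good agent has at most $f$ bad neighbors at each step. Take $\mathcal F=\{\emptyset\}$ and $r=f$.
- *Total bound:* $|B|\le f$. Take $\mathcal F=\{F:|F|\le f\}$, $r=0$ and $F^*=B$.

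### C. Algorithms and Memory

At each step an agent sends a message computed from its state. It then updates the state from its observation and the messages received, and outputs an estimate computed from the new state. The agents *learn* if every good agent's estimate equals $\theta^*$ from some time on. The point mass at the estimate is then an actual belief that converges in the sense of [1].

*Memory* means the state carried between steps. As in [8], the program is read-only and may depend on $t$. It may also depend on $N$, the fault model, and the agent's own path and likelihoods. Unless stated otherwise, it does not depend on the graph sequence or on the other agents' sensors. Theorem 2 removes the dependence on $t$.

### D. The Network Condition

**Definition 2.** Condition (C) holds if, for every $\theta\ne\theta^*$, every $F\in\mathcal F$ and every nonempty $D\subseteq G$, some $i\in D$ has one of the following properties:

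1. $i\in S(\theta,\theta^*)$;
2. $i\in F$;
3. $|(\mathcal N_{i,t}\cap G)\setminus(D\cup F)|>r$ for infinitely many $t$.

Theorems 1 and 2 of [1] assume the following, which we call (W). For every good $i$ and every $\theta$, either $i\in S(\theta,\theta')$ for all $\theta'\neq\theta$, or $i$ completes infinitely many collections of messages from $2f+1$ members of each $S(\theta,\theta')$, $\theta'\ne\theta$. An agent may count itself. In the synchronous theorem a collection takes one step, and the local bound applies. In the asynchronous theorem it may take many steps, and the proof uses the total bound.

The Byzantine result of [2] assumes the local bound and a static graph that is strongly $(2f+1)$-robust with respect to each source set. That is, every nonempty set disjoint from the source set has a member with $2f+1$ neighbors outside it.

**Lemma 1.** *Each version of (W) implies (C), and so does the assumption of [2].*

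The proofs of Lemmas 1–3 are in the appendix.

## III. Two-Pointer Hypothesis Testing Algorithm

### A. A One-Bit Local Test

Fix an agent $i$ and a hypothesis $\theta$. The *$\theta$-test* has stages $n=1,2,\dots$. Put

$$\varepsilon_n=\frac{\delta}{N|Q||S_i|\,n(n+1)},\qquad R_n(q,s)=\Big\lfloor \varepsilon_n\big(l_i(s\mid\theta,q)+\tfrac1n\big)^{-n}\Big\rfloor .$$

Stage $n$ takes the pairs $(q,s)\in Q_i^\infty\times S_i$ in turn and performs $R_n(q,s)$ consecutive *trials* for each. A trial consists of the next $n$ visits to $q$. It ends with a *$\theta$-alarm* if all $n$ observations equal $s$.

The times of the trials are determined by $\theta$ and the agent's path, so one bit is enough to follow the test. The bit is set when a trial begins with $s$, cleared by any other symbol in that trial, and read and cleared when the trial ends. An agent that starts following the test late, with a cleared bit, detects exactly the alarms of the trials that begin afterwards.

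**Lemma 2.** *The following hold, also if predetermined pauses are inserted between stages.*

1. *The expected total number of $\theta^*$-alarms at good agents is at most $\delta$.*
2. *If $i\in G\cap S(\theta,\theta^*)$, then almost surely all but finitely many stages of its $\theta$-test contain an alarm.*

### B. The List and the Pointers

List the $M$ pairs in $\Theta\times\mathcal F$ so that the pairs with the same hypothesis form a consecutive *block*, and repeat this list periodically. Position $c\in\{0,1,\dots\}$ carries the pair $(\theta(c),F(c))$. Call $c$ *false* if $\theta(c)\ne\theta^*$.

Each agent deletes positions from its own copy of the list. For $u<v$ with $\theta(u)\ne\theta(v)$, define

$$U(u,v)=\{c\ge u:\theta(c)=\theta(u)\}\cup\{c:c\ge v\}.$$

Thus $u$ is the least element of this set, and $v$ is the least element whose hypothesis differs from $\theta(u)$. The full list is $U(0,|\mathcal F|)$.

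**Lemma 3.** *Deleting $u$ or $v$ from $U(u,v)$ leaves a set of the same form.*

Two pointers therefore describe an agent's remaining positions exactly. We use three terms.

- An agent is in its *first pass* while $u<M$.
- The pointer $u$ is always *active*. The pointer $v$ is active unless $u<M\le v$.
- A message $(u,v)$ *opposes* $c$ if $c\notin U(u,v)$, or if $u<M\le c$ and $\theta(c)\ne\theta(u)$. Malformed messages oppose nothing.

> **Algorithm 1 (agent $i$).** Start with $(u,v)=(0,|\mathcal F|)$ and one cleared test bit per pointer. At each step:
>
> 1. Send $(u,v)$, receive the neighbors' messages, and observe.
> 2. For each active pointer $c$, update its bit according to the $\theta(c)$-test. Mark $c$ if
>    - (R1) the bit reports an alarm, or
>    - (R2) $i\in F(c)$, or
>    - (R3) more than $r$ neighbors outside $F(c)$ oppose $c$.
> 3. Delete the marked positions, the larger one first, and update $(u,v)$. Clear the bit of each pointer that changed.
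> 4. Output $\theta(u)$.

**Lemma 4.** *Assume (C), and fix an outcome on which part 2 of Lemma 2 holds for all $i$ and $\theta$. Let $c$ be false and $D\subseteq G$. Suppose that, at all large times, $c$ is an active pointer of every agent in $D$ and is opposed by every good agent outside $D$. Then $D=\emptyset$.*

*Proof.* Suppose $D\neq\emptyset$. No agent of $D$ ever deletes $c$. Apply (C) to $\theta(c)$, $F(c)$ and $D$, and let $i$ be the agent it provides.

The position $c$ passes from pointer $v$ to pointer $u$ at most once, so $i$ eventually follows the $\theta(c)$-test without interruption. If $i$ has property 1, it therefore marks $c$ by (R1). If it has property 2, it marks $c$ by (R2). If it has property 3, it marks $c$ by (R3) at a sufficiently late time. Each case is a contradiction. ∎

**Theorem 1.** *Assume (1) and (C). For every $\delta\in(0,1)$ and every strategy of the bad agents, Algorithm 1 has the following properties.*

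1. *The agents learn almost surely.*
2. *With probability at least $1-\delta$, every good agent uses at most $2\lceil\log M\rceil+2$ bits of memory at all times. On this event its message has at most $2\lceil\log M\rceil$ bits and changes at most $M$ times.*
3. *On every outcome, a good agent uses at most $2\lceil\log(M+4t)\rceil+2$ bits at time $t$.*

*Proof.* By Lemma 2, almost surely the good agents have finitely many $\theta^*$-alarms and Lemma 4 applies. Fix such an outcome. Let $G_1$ be the set of good agents that stay in the first pass forever, and let $G_2=G\setminus G_1$.

We use the following observation.

(∗) *If an agent has deleted every false position below a false position $c$, but has not deleted $c$, then $c$ is one of its pointers.*

Indeed, if no position below $c$ remains, then $u=c$. Otherwise all remaining positions below $c$ carry $\theta^*$. Then $\theta(u)=\theta^*$ and $v=c$.

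*Step 1: every good agent deletes every false $c<M$.* We use induction on $c$. Let $D$ be the set of good agents that never delete $c$. By the induction hypothesis and (∗), at all large times $c$ is a pointer of each of them. It is active because $c<M$. Every other good agent deletes $c$ and opposes it from then on. Lemma 4 gives $D=\emptyset$.

In particular, every agent of $G_1$ has $\theta(u)=\theta^*$ at all large times.

*Step 2: every agent of $G_2$ deletes every false $c\ge M$.* Again use induction on $c$, and let $D$ be the set of agents of $G_2$ that never delete $c$. By Step 1, the induction hypothesis and (∗), at all large times $c$ is a pointer of each of them. It is active because eventually $u\ge M$.

The agents of $G_2\setminus D$ eventually oppose $c$ because they delete it. The agents of $G_1$ eventually oppose $c$ because $u<M\le c$ and $\theta(u)=\theta^*\ne\theta(c)$. Lemma 4 gives $D=\emptyset$.

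*Step 3: some position is never deleted by a good agent.* Choose a time $T$ from which on all of the following hold:

- no good agent has a $\theta^*$-alarm;
- every agent of $G_1$ has $\theta(u)=\theta^*$;
- every agent of $G_2$ has $u\ge M$.

Choose a position $c^*\ge M$ that carries $(\theta^*,F^*)$ and exceeds all pointers of good agents at time $T$. Suppose a good agent deletes $c^*$, and consider the first step $t>T$ at which this happens.

Rule (R1) does not apply, by the choice of $T$. Rule (R2) does not apply, since $F^*\subseteq B$. No good agent opposes $c^*$ at step $t$, because none has deleted it earlier and those in the first pass have $\theta(u)=\theta(c^*)$. By (1), at most $r$ bad neighbors lie outside $F^*$. So (R3) does not apply either, a contradiction.

Every agent of $G_2$ thus has $u\le c^*$ forever. By Steps 1 and 2, it eventually deletes all false positions below $c^*$, and from then on $\theta(u)=\theta^*$. This proves part 1.

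*Step 4: memory.* By Lemma 2 and Markov's inequality, with probability at least $1-\delta$ no good agent ever has a $\theta^*$-alarm. On this event let $c^*<M$ be the first position carrying $(\theta^*,F^*)$. A good agent opposes a position below $M$ only after deleting it. The first-deletion argument of Step 3 therefore applies from time $0$, and all good agents stay in the first pass.

In the first pass no position $c\ge M$ is deleted. Hence, if $v\ge M$, then $v$ is the least $c\geq M$ with $\theta(c)\ne\theta(u)$, which is determined by $u$. It suffices to store $u\in\{0,\dots,M-1\}$, $\min\{v,M\}\in\{1,\dots,M\}$ and the two test bits. The message changes only when a position is deleted. This proves part 2.

Finally, an agent deletes at most $2t$ positions by time $t$. At least half of the first $kM$ positions carry a hypothesis other than $\theta(u)$. Taking $k=\lfloor 4t/M\rfloor+1$ gives $v<kM\le M+4t$, which proves part 3. ∎

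**Remark 1.** By Lemma 1, Theorem 1 gives the almost-sure learning of Theorems 1 and 2 of [1] under their assumptions. Unlike the algorithms of [1], Algorithm 1 does not need to know which other agents are sources. Under the local bound, its memory does not depend on $N$ or $f$.

## IV. Learning Rules With Bounded Memory

In Theorem 1 the memory may grow on an event of probability at most $\delta$. We give two ways to make it bounded on every outcome. The first allows failure with probability $\delta$.

Let $\sigma=\max_i|S_i|$. Let $\gamma>0$ be a known lower bound on the nonzero values of $\max_s|l_i(s\mid\theta,q)-l_i(s\mid\theta',q)|$.

**Theorem 2.** *Assume (1) and (C). The agents can learn with probability at least $1-\delta$ by either of the following deterministic rules:*

1. *a rule with $2M$ states per agent;*
2. *a time-invariant rule, which reads the agent's current location, with at most $M(|Q|\sigma n^2+1)$ states per agent, where*
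$$n=\big\lceil 2\gamma^{-2}\ln(2Nm|Q|\sigma/\delta)\big\rceil .$$

*Proof.* For part 1, keep a single pointer $u\in\{0,\dots,M-1\}$, initially $0$, and its test bit. The message $u$ opposes all $c<u$. The pointer advances by one when (R1), (R2) or (R3) applies, unless $u=M-1$. The output is $\theta(u)$.

Suppose no good agent has a $\theta^*$-alarm, which has probability at least $1-\delta$. As in Step 4 above, no good pointer passes the position carrying $(\theta^*,F^*)$.

We show by induction that every good pointer passes each position $c$ that precedes the block of $\theta^*$. The good agents that never pass $c$ eventually have $u=c$, and all other good agents eventually oppose $c$. The proof of Lemma 4 shows that almost surely there are no agents of the first kind. Hence every good pointer ends in the block of $\theta^*$.

For part 2, replace (R1) as follows. On entering the block of $\theta$, the agent takes each $(q,s)\in Q_i^\infty\times S_i$ once and counts the occurrences of $s$ in its next $n$ visits to $q$. If the frequency differs from $l_i(s\mid\theta,q)$ by more than $\gamma/2$, the pointer jumps to the start of the next block, if there is one. The test is abandoned when the pointer leaves the block. It needs at most $|Q|\sigma n^2$ states while running and one when finished.

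The good agents start at most $Nm|Q|\sigma$ counts. Each starts at a stopping time, so its $n$ samples are independent with law $l_i(\cdot\mid\theta^*,q)$. By Hoeffding's inequality, a frequency differs from its mean by $\gamma/2$ or more with probability at most $2e^{-n\gamma^2/2}$. With probability at least $1-\delta$, none does.

On this event no good agent's test rejects $\theta^*$, and a good agent of $S(\theta,\theta^*)$ that stays in the block of $\theta$ eventually rejects $\theta$. These are the only properties of the test used in part 1. ∎

The second way keeps almost-sure learning and uses weak information about timing.

**Definition 3.** An increasing sequence of times $\tau_1<\tau_2<\cdots$ is a *pace* if the following holds for all large $k$ and every good $i$. In the *window* $(\tau_k,\tau_{k+1}]$, agent $i$ visits every location of $Q_i^\infty$, and $\mathcal N_{i,t}\cap G$ takes every value that it takes infinitely often.

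If the good agents' paths and the links between them are eventually periodic, then $\tau_k=k^2$ is a pace, whatever the period.

**Theorem 3.** *Assume (1) and (C), and suppose the agents know a common pace. Then they can learn almost surely with $8m$ states per agent and one-bit messages.*

*Proof.* An agent stores its estimate and three bits $x,y,z$, and always sends $y$. For $n=1,2,\dots$ and each $\theta$ in turn, all agents run the following session, which starts with $(x,y,z)=(0,0,1)$.

> **Algorithm 2 (session $(n,\theta)$ at agent $i$).**
>
> 1. During $n^n$ windows, run stage $n$ of the $\theta$-test with $y$ as the test bit. Set $x=1$ if an alarm occurs. Drop any unfinished trials.
> 2. For each $F\in\mathcal F$, run a phase of $N$ windows. Begin with $y=1$ if $x=1$ or $i\in F$, and with $y=0$ otherwise. Set $y=1$ whenever more than $r$ neighbors outside $F$ send $1$. At the end, set $z=\min\{z,y\}$.
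> 3. If $z=0$, set the estimate to $\theta$.

Stage $n$ needs at most $|Q||S_i|\,n\,\varepsilon_n n^n\le n^n$ samples, and each late window supplies at least one. So all late stages are completed. By Lemma 2, almost surely the following holds for all large $n$. No good agent has $x=1$ in session $(n,\theta^*)$, and every good agent of $S(\theta,\theta^*)$ obtains $x=1$ in session $(n,\theta)$.

Consider the phase of $F^*$ in a late session $(n,\theta^*)$. Every good agent begins with $y=0$. By (1), none can be the first to set $y=1$. Hence all good agents end the session with $z=0$ and adopt $\theta^*$.

Now consider a phase $F$ in a late session $(n,\theta)$ with $\theta\ne\theta^*$. Let $D$ be the set of good agents with $y=0$ at the start of a window. It is disjoint from $F$ and from $S(\theta,\theta^*)$. If $D\ne\emptyset$, then by (C) some member has property 3. By Definition 3, that member has more than $r$ good neighbors outside $D\cup F$ at some step of the window, and it sets $y=1$.

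After $N$ windows $D$ is therefore empty. Every good agent ends the session with $z=1$ and keeps its estimate. ∎

## V. Limits on Learning Rules

We first show that the saving in memory costs nothing in resilience. The proof adapts the indistinguishability argument of [14], [15] to noisy observations.

**Theorem 4.** *Fix the graph sequence, the paths and a family $\mathcal F$ of possible bad sets. Suppose all likelihoods are positive and observations are independent across agents. The following are equivalent.*

1. *Some algorithm, with unlimited memory and knowledge of all these data, learns almost surely for every $\theta^*$, every $B\in\mathcal F$ and every strategy of the bad agents.*
2. *Condition (C) holds with $r=0$ for every $\theta^*$ and every $B\in\mathcal F$.*

*In this case Algorithm 1 learns almost surely, and the bound in part 2 of Theorem 1 is at most $2\lceil\log m\rceil+2N+2$ bits.*

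*Proof.* Theorem 1 with $F^*=B$ shows that statement 2 implies statement 1. The memory bound follows from $|\mathcal F|\le2^N$.

Suppose (C) fails for $(\theta^*,B)$, as witnessed by $\theta$, $F$ and $D$. Then $D\cap(B\cup F)=\emptyset$. Choose $T$ such that, after $T$, the agents of $D$ have neighbors only in $D\cup B\cup F$ and visit only locations where their likelihoods under $\theta$ and $\theta^*$ agree. Fix a history $w$ of observations of all agents up to time $T$.

We build an auxiliary system. Up to time $T$, all agents run the algorithm on $w$. Then each agent outside $D\cup B$ receives a *first copy*, and each agent outside $D\cup F$ receives a *second copy*. Each copy starts from that agent's state at time $T$. The system continues along the given graphs as follows.

- First copies observe under $\theta^*$. They hear $D$ and the first copies, and $B$ is silent to them.
- Second copies observe under $\theta$. They hear $D$ and the second copies, and $F$ is silent to them.
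- Agents of $D$ observe under their common law. They hear $D$, the first copies of $F\setminus B$ and the second copies of $B\setminus F$. The agents of $B\cap F$ are silent.

Let the truth be $\theta^*$ and the bad set be $B$. The bad agents can act up to time $T$ as if they had observed $w$, and afterwards simulate all second copies. The good agents observe their part of $w$ with positive probability. Conditionally on this event, they evolve exactly as $D$ and the first copies do.

Symmetrically, with truth $\theta$ and bad set $F$, the good agents can be made to evolve as $D$ and the second copies, conditionally on an event of positive probability.

If statement 1 held, the estimate of an agent of $D$ in the auxiliary system would converge almost surely to both $\theta^*$ and $\theta$. This is impossible. ∎

**Remark 2.** Under the total bound, statement 2 is a cut condition on the graph of links that occur infinitely often. For every pair $\theta\ne\theta'$, each agent outside $S(\theta,\theta')$ must remain reachable from $S(\theta,\theta')$ after any $2f$ other agents are removed. To see this, split the removed agents into $B$ and $F$, and let $D$ be the set of agents that become unreachable.

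We now turn to memory.

**Theorem 5.** *Let $Z$ be a finite set of states of a good agent, say agent $0$.*

1. *If, under each hypothesis, the agent has positive probability of staying in $Z$ and learning, then $|Z|\ge m$.*
2. *Let $f\ge1$ and $N\ge2f+2$, and assume the total bound. There is an observation model with the following property. If a deterministic algorithm keeps agent $0$ in $Z$ and learns, with positive probability, in every execution satisfying the asynchronous condition (W), then*
$$|Z|\ge\frac12\binom{N-1-f}{f}.$$
*This holds with a clock, unbounded messages and unbounded memory at all other agents.*
3. *There is an observation model with $\gamma=1/3$ that satisfies (W), in which a deterministic time-invariant rule with state set $Z$ and failure probability at most $\delta$ needs $|Z|\ge\log_3(1/\delta)$.*

*Proof.* In part 1, for all large $t$ the output map at time $t$ must take all $m$ values on $Z$.

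For part 2, all agents stay at one location. Agents $1,\dots,N-1$ observe $\theta^*$ exactly and hear nobody. Agent $0$ always observes the same symbol. The message of a good agent $j\ne 0$ at step $t$ is then a function $\mu(j,\theta^*,t)$.

We say that the *letter* $(j,\theta)$ occurs at step $t$ if $j$ is the only neighbor of agent $0$ and sends $\mu(j,\theta,t)$. Executions made of letters and of steps without neighbors involve no randomness. In them, positive probability means certainty.

*Step 1: removing the clock.* Color each pair of times $t<t'$ by two maps. The first takes a state $z\in Z$ and a letter. It returns the state after step $t'-1$, when agent $0$ is in $z$ before step $t$, the letter occurs at $t$, and there are no neighbors at steps $t+1,\dots,t'-1$. Its value is $\bot$ if the agent leaves $Z$. The second is the output map on $Z$ at time $t'-1$.

There are finitely many colors. By the infinite Ramsey theorem, there are times $t_1<t_2<\cdots$ all of whose pairs have the same color. We let letters occur exactly at these times. Sampled at the times $t_k-1$, agent $0$ is then a time-invariant automaton with an initial state $z_0$ and, from the second sample on, a fixed output map $o$.

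Let $H\subseteq\{1,\dots,N-1\}$ have size $f$. Call a word *$(\theta,H)$-legal* if each of its letters $(j,\theta')$ with $\theta'\ne\theta$ has $j\in H$. An infinite legal word in which at least $2f+1$ agents appear infinitely often describes an execution satisfying (W), with truth $\theta$ and bad set $H$. Every finite legal word extends to such a word, so it never leads to $\bot$. Repeating a cycle forever gives the following.

(P) *Suppose a $(\theta,H)$-legal word leads from $z_0$ to $z$, and a $(\theta,H)$-legal word involving at least $2f+1$ agents leads from $z$ to $z$. Then $o(z)=\theta$.*

*Step 2: counting states.* For disjoint $f$-subsets $A,H$ of $\{1,\dots,N-1\}$, consider the alphabet

$$\Gamma(A,H)=(A\times\{\theta_1\})\cup(H\times\{\theta_2\}).$$

Its words are both $(\theta_1,H)$-legal and $(\theta_2,A)$-legal. Restrict the automaton to this alphabet, and choose a state $z(A,H)$ in a terminal strongly connected component reachable from $z_0$. Since the component is terminal, some closed walk at $z(A,H)$ uses every letter of $\Gamma(A,H)$ and no other.

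Suppose $z(A,H)=z(A',H)=z$ with $A\ne A'$. The concatenation of the two closed walks is $(\theta_1,H)$-legal and involves $|A\cup A'|+|H|\ge2f+1$ agents. By (P), $o(z)=\theta_1$. Symmetrically, $z(A,H)=z(A,H')$ with $H\ne H'$ forces the output $\theta_2$.

At least half of the pairs $(A,H)$ have $o(z(A,H))\ne\theta_1$, or at least half have $o(z(A,H))\ne\theta_2$. By symmetry, assume the former. Then for some $H$ this holds for at least half of the $\binom{N-1-f}{f}$ choices of $A$. By the previous paragraph the corresponding states are distinct, which proves part 2.

Part 3 is a simple form of the argument of [9]. Let the agents be stationary and isolated. Under $\theta_1$ and $\theta_2$ they observe coins of bias $1/3$ and $2/3$, and every other hypothesis is observed exactly.

Learning under $\theta_1$ with positive probability requires a terminal component, for coin inputs, that is reachable and whose states all output $\theta_1$. A word of length less than $|Z|$ leads into it. Under $\theta_2$ this word has probability at least $3^{-|Z|}$, so $\delta\ge3^{-|Z|}$. ∎

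**Remark 3.** Under the local bound, or with a known pace, Theorems 2, 3 and 5 show that the optimal memory is $\log m+O(1)$ bits.

Now take the total bound with $f\geq1$ and $N\ge3f+1$. Then

$$\tfrac12f\log(N/f)\le\log\binom{N-1-f}{f}\le\log|\mathcal F|\le f\log(eN/f).$$

Without a pace, the optimal worst-case memory of deterministic rules is therefore

$$\Theta\big(\log m+f\log(N/f)\big)\text{ bits},$$

for the guarantee of either Theorem 1 or Theorem 2. By Theorem 3, the second term is due entirely to the unknown timing of contacts.

Without a clock, consider models with $\gamma\ge1/3$ and $|Q|\sigma\le m$, and let $\delta\le1/4$. The optimum is then $\Theta(\log m+f\log(N/f)+\log\log(1/\delta))$ bits.

## VI. Case Study

### A. A Relay Chain

Suppose agents $0,\dots,2f$ can separate all hypotheses and the others have no useful sensor. Let each agent $i>2f$ hear its $2f+1$ predecessors together infinitely often, with arbitrary gaps, and hear nobody else.

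If $D$ contains no source, its least member has $2f+1$ neighbors outside $D$ infinitely often. Hence (C) holds under both the local and the total bound. Condition (W) fails at every good agent $i\ge2f+2$, so (C) is strictly weaker. The result of [2] does not apply either, because the graph is not static.

### B. The Surveillance Example

The largest example in [1] has $N=12$ agents, two bad agents and $m=2^{12}$ hypotheses. The two belief vectors of an agent hold $8192$ real numbers.

For these parameters, part 2 of Theorem 1 gives $26$ bits under the local bound. Under the total bound, $|\mathcal F|=79$ and it gives $40$ bits. With periodic paths, as used in [1], Theorem 3 gives almost-sure learning with $15$ bits of memory and one-bit messages whenever (C) holds.

## VII. Conclusion

Byzantine-resilient learning on time-varying networks requires neither belief vectors nor direct contact with informed agents. Two pointers into a common list give almost-sure learning with memory of optimal order.

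The algorithms examine candidates one after another and can be slow; we make no claim about the rate of convergence. Two questions remain open. One is whether $O(\log M)$ bits suffice for almost-sure learning on *every* outcome when no pace is known. The other is whether randomization can reduce the term $f\log(N/f)$, since our lower bound uses deterministic rules and noise-free sensors.

## Appendix

### A. Proof of Lemma 1

Fix $\theta\ne\theta^*$, $F\in\mathcal F$ and a nonempty $D\subseteq G$ disjoint from $S(\theta,\theta^*)\cup F$. We must find a member of $D$ with property 3.

Under the synchronous version of (W), any $i\in D$ has $2f+1$ neighbors in $S(\theta,\theta^*)$ at infinitely many steps. None of them is in $D$, and at least $f+1$ are good. Since $F=\emptyset$ and $r=f$, property 3 holds.

Under the asynchronous version, at least $2f+1$ members of $S(\theta,\theta^*)$ are neighbors of $i$ infinitely often. One of them lies outside $B\cup F$, and it is not in $D$. Since $r=0$, property 3 holds.

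Under the assumption of [2], some $i\in D$ has $2f+1$ permanent neighbors outside $D$, and at least $f+1$ of them are good. ∎

### B. Proof of Lemma 2

In the $\theta^*$-test, a trial of stage $n$ for $(q,s)$ gives an alarm with probability $p^n$, where $p=l_i(s\mid\theta^*,q)$. We have $R_n(q,s)p^n\le\varepsilon_n$. Summing over $(q,s)$, over $n$ and over the good agents gives at most $\delta\sum_n\frac1{n(n+1)}=\delta$.

Now let $i\in G\cap S(\theta,\theta^*)$. There are $q\in Q_i^\infty$ and $s\in S_i$ with

$$p_*:=l_i(s\mid\theta^*,q)>p:=l_i(s\mid\theta,q).$$

The trials use disjoint, predetermined sets of times, so they are independent. Stage $n$ therefore has no alarm with probability at most

$$(1-p_*^n)^{R_n(q,s)}\le\exp\Big(1-\varepsilon_n\Big(\frac{p_*}{p+1/n}\Big)^n\Big).$$

For large $n$, the ratio $p_*/(p+1/n)$ exceeds a constant greater than one, while $\varepsilon_n$ decreases only polynomially. These probabilities are summable, and the Borel–Cantelli lemma completes the proof. ∎

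### C. Proof of Lemma 3

Let $v'$ be the least $c>v$ with $\theta(c)\ne\theta(u)$. All positions strictly between $v$ and $v'$ carry $\theta(u)$. Hence $U(u,v)\setminus\{v\}=U(u,v')$.

Let $u'$ be the least $c>u$ with $\theta(c)=\theta(u)$. If $u'<v$, then $U(u,v)\setminus\{u\}=U(u',v)$. Otherwise

$$U(u,v)\setminus\{u\}=\{c:c\ge v\}=U(v,v''),$$

where $v''$ is the least $c>v$ with $\theta(c)\ne\theta(v)$. ∎
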